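# Data Uniformity Cannot Replace Spare Parameters, with a Comparison Framework for Arbitrary Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Gu bound the progress of gradient descent (GD) in terms of the lower frame bound of the network Jacobian. They show that this quantity is positive for almost every dataset and tends to zero with the minimum pairwise distance $h_{\min}$. We ask how uniform a *degenerate* dataset, one with zero frame bound, can be, and whether data selection can stay away from such datasets.

The answers depend on the number of spare parameters per sample, $\kappa=P/N-q$, for a network $\mathbb R^d\to\mathbb R^q$ with $P$ trained parameters and $N$ samples. For $q=d$, most dimensions $d$, even $N\le cd$ and $P\le(1+c)Nd$, every network has a degenerate dataset that exactly maximizes $h_{\min}$. In contrast, $2Nd$ parameters can make all distinct inputs nondegenerate. For large $N$, every network has a degenerate set of unit vectors with inner products $\tilde O(\kappa/d+d^{-1/2})$.

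We then prove that any selection from a pool of $M$ Gaussian or uniform points can be coupled with an i.i.d. sample so that the largest displacement has mean at most $6\sqrt{\log M}$, in every dimension. Selected data lie within $\tilde O(\sqrt{\kappa+1})$ per point of a degenerate dataset, although $h_{\min}$ has order $\sqrt d$. This is optimal up to logarithms, and for scalar outputs we find the optimal leading constant.

## 1 Introduction

Maximizing pairwise distances is an attractive rule for choosing training data, since it needs no knowledge of the model. Wang and Gu (2025) support this rule with a convergence theory for analytic residual networks from $\mathbb R^d$ to $\mathbb R^d$ with more than $Nd$ parameters. In their Theorem 2, the guaranteed relative decrease of the loss at step $s$ is proportional to a frame bound $\mu_{\mathrm{low},s,X}$, which is positive outside a null set of datasets $X$. Their Corollary 3 shows that it is small when two inputs nearly coincide.

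Repeated inputs therefore form one part of the null set. A rate guaranteed by $h_{\min}$ alone would require the rest of that set to contain no well-separated data. This raises the question of where the rest of it lies.

In this paper, we show that with few spare parameters it reaches the most uniform datasets and passes close to anything a selection rule can produce. This holds for every architecture with a continuous Jacobian, every initialization and every step of GD. More precisely:

- On the uniformity side, a constant fraction of spare parameters is needed even to make all regular simplices nondegenerate, for most dimensions (Theorem 1). For large $N$, we find degenerate datasets that are nearly orthonormal (Theorem 2).
- On the selection side, every selection rule is a small pointwise perturbation of random sampling (Theorem 3). The bound is independent of the dimension and has the optimal order.
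- On the stability side, we bound the distance from selected data to the null set by roughly $\sqrt\kappa$ (Theorem 4), and construct networks that attain this order (Theorem 5).

Theorems 2–4 rest on a Gaussian comparison inequality for arbitrary functions that are Lipschitz in the largest displacement of a data point (Lemma 2).

## 2 Related work

**Conditioning of Tangent Kernels.** Montanari and Zhong (2022) and Bombari et al. (2022) show that slightly more than $N$ parameters give a well-conditioned scalar tangent kernel on random data. Karhadkar et al. (2024) give bounds for arbitrary separated data. These results fix the data independently of the random weights, whereas data for fine-tuning are chosen after the weights exist. Wang (2026) extends the framework of Wang and Gu to absolutely continuous joint laws, including selected data, again by excluding a null set.

**Laws of Robustness.** Bubeck and Sellke (2021) show that fitting noisy scalar labels with polynomially bounded weights forces a Lipschitz constant of about $\sqrt{Nd/P}$. Bombari et al. (2023) and Shmalo (2026) refine this for particular architectures. Those laws concern the fitted function and the total parameter count. Ours concern the rank of the Jacobian and the excess $P-Nq$, so they remain informative when $P>Nd$.

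**Regular Maps.** A map is $N$-regular if it sends any $N$ distinct points to independent vectors. Cohen and Handel (1978) and Chisholm (1979) obstruct such maps by characteristic classes, and Buczyński et al. (2019) construct them. Blagojević et al. (2016) use Chern classes modulo a prime, with a binomial condition similar to ours. These theorems do not control the separation of the dependent points or their distance from a sample. We use their bundle argument, the flag manifolds of Fadell and Husseini (1988), and the constraint method of Blagojević et al. (2014). The dimension count in Theorem 5 is that of Sontag (2002) and Amir et al. (2023).

**Gaussian Comparison.** Gordon (1985) and Schechtman (2006) control norms of Gaussian images uniformly over a set. Our proof uses the soft-maximum interpolation of Chatterjee (2005), after attaching a slack variable to each data point. The transport inequality of Talagrand (1996) gives Theorem 3 for the *root mean square* displacement. That version allows one point to move onto another, so it cannot control $h_{\min}$ or degeneracy.

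## 3 Preliminary

A dataset is a tuple $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ with $N\ge2$, also viewed as a matrix with rows $x_i$. We write
$$\|X\|_\infty=\max_i\|x_i\|,\qquad h_{\min}(X)=\min_{i\ne l}\|x_i-x_l\|.$$
Lipschitz functions of datasets refer to $\|\cdot\|_\infty$. The letters $c,C,C_0,C_1$ denote universal positive constants.

### 3.1 Degenerate datasets

Consider a network $f(\theta;\cdot):\mathbb R^d\to\mathbb R^q$ with trained parameters $\theta\in\mathbb R^P$, and a ground truth $g$. Fix $\theta^0$ and a learning rate. Let $\theta^s(X)$ be the $s$th GD iterate for the loss
$$\mathcal L(\theta)=\frac1{2N}\sum_i\|f(\theta;x_i)-g(x_i)\|^2.$$
Stack the blocks $\nabla_\theta f(\theta^s(X);x_i)$ into $J_s(X)\in\mathbb R^{Nq\times P}$. The frame bound is $\mu_{\mathrm{low},s,X}=\lambda_{\min}(J_sJ_s^\top)$.

**Definition 1 (Degeneracy).** The degenerate set at step $s$ and the distance to it are
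$$\mathcal B_s=\{X:\mu_{\mathrm{low},s,X}=0\},\qquad r_s(X)=\inf_{X'\in\mathcal B_s}\|X-X'\|_\infty .$$

The function $r_s$ is 1-Lipschitz. Merging a closest pair shows that $r_s\le h_{\min}/2$.

### 3.2 Spare parameters

Every dataset is degenerate if $P<Nq$, so we assume $P\ge Nq$.

**Definition 2 (Spare parameters).** The number of spare parameters per sample is $\kappa=(P-Nq)/N$.

The setting of Wang and Gu is $q=d$ and $\kappa>0$.

## 4 Theory

The following assumption is in force throughout, and $s\ge0$ is arbitrary.

**Assumption 1 (Continuity).** The maps $f$, $\nabla_\theta f$ and $g$ are continuous.

It implies that $J_s$ is continuous in $X$. Permuting the data permutes the blocks of $J_s$, because GD ignores their order. Our obstructions use only these two properties. Two of the theorems also need enough samples.

**Assumption 2 (Sample size).** $N\ge C_0(\kappa+1)\log q$, for a sufficiently large $C_0$.

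This is automatic for scalar outputs.

### 4.1 Uniformity: Degenerate datasets with the largest $h_{\min}$

Points in the unit ball satisfy $\sum_{i<l}\|x_i-x_l\|^2\le N^2$. Hence $h_{\min}\le\sqrt{2N/(N-1)}$, with equality for a centered regular simplex of unit vectors.

**Theorem 1.** *Let $N$ be even and let $j$ be a power of two with*
$$N/2\le (q\bmod 2j)\le j\le d-N .$$
*If $\kappa<j/2$, then $\mathcal B_s$ contains a dataset of unit vectors with $h_{\min}=\sqrt{2N/(N-1)}$.*

For example, when $q=d=5\cdot2^a$, the choice $j=2^{a+1}$ covers every even $N\le2d/5$ and every network with $P<1.2Nd$. Theorem 5 gives networks with $P=2Nd$ that are nondegenerate on all distinct inputs. Restricting to perfectly uniform data thus saves at most a constant factor in spare parameters.

More generally, suppose that $q=d$ and that the leading $t$ binary digits of $d$ contain the pattern $01$. Taking $j$ to be the place value of that $0$ covers all even $N\le2^{-t}d$ and all $P\le(1+2^{-t})Nd$. Only $t$ of the $2^{t-1}$ possible leading patterns are excluded.

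The next theorem has no digit condition and allows $N\gg d$.

**Theorem 2.** *Under Assumption 2, $\mathcal B_s$ contains a dataset of unit vectors with*
$$\max_{i\ne l}|\langle x_i,x_l\rangle|\le C\left(\frac{(\kappa+1)\log N}{d}+\sqrt{\frac{\log N}{d}}\right).$$

If $N\to\infty$ and $(\kappa+1)\log N=o(d)$, this dataset has asymptotically maximal $h_{\min}$. If $\kappa+1\le\sqrt{d/\log N}$, its inner products have the same order as those of a uniform random sample.

Both terms are needed, up to logarithms. For $f=\langle\theta,x\rangle$ with $P=d\ge N$, Gershgorin's theorem forces an inner product of absolute value at least $1/(N-1)>(\kappa+1)/d$. For $N\ge2d$, the Welch bound forces one of absolute value at least $(2d)^{-1/2}$ in every dataset.

**Remark 1 (Consequence for training).** Let $X\in\mathcal B_0$ have distinct points, and let $J_0(X)^\top v=0$ with $v\neq0$. Choose a smooth $\chi$ with $\chi(x_i)=v_i$, and put $g=f(\theta^0;\cdot)+\chi$. Then $\mathcal L(\theta^0)>0$ and $\nabla\mathcal L(\theta^0)=0$, so GD never moves. By continuity, for every $k$ there is an open set of datasets around $X$ on which $k$ steps reduce the loss by less than one percent. In the range of Theorem 1, no positive rate can therefore be guaranteed from $h_{\min}$ uniformly over targets, even after excluding a null set.

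### 4.2 Selection: Every rule is close to random sampling

**Assumption 3 (Data).** The pool consists of $M\ge N$ points $\Phi(z_1),\dots,\Phi(z_M)$, where the $z_a$ are independent standard Gaussian vectors in $\mathbb R^d$ and $\Phi:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz. The dataset $X$ is obtained by choosing $N$ distinct indices by any measurable, possibly randomized, rule.

This includes Gaussian data and uniform data on a cube of side $\sqrt{2\pi}$. In both cases $h_{\min}$ has order $\sqrt d$ when $\log M\ll d$. The rule may use the labels and the network, and it may maximize $h_{\min}$ exactly.

**Theorem 3.** *Under Assumption 3, $X$ can be coupled with an i.i.d. sample $Y$ of size $N$ from the pool distribution so that*
$$\mathbb E\max_i\|x_i-y_i\|\le6\sqrt{\log M}.$$

Selection therefore changes the mean of any 1-Lipschitz statistic by at most $6\sqrt{\log M}$.

This order is optimal for Gaussian pools with $M\ge2N$. Selecting the $N$ largest first coordinates raises the mean of the smallest first coordinate by $(1-o(1))\big(\sqrt{2\log N}+\sqrt{2\log(M/N)}\big)$ as $M\to\infty$.

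### 4.3 Stability: Distance to the degenerate set

**Theorem 4.** *Under Assumptions 2 and 3,*
$$\mathbb E\,r_s(X)\le C\sqrt{(\kappa+1)\log N}+6\sqrt{\log M}.$$
*If $q=1$ and $N$ is even, then $\mathbb E\,r_s(X)\le\sqrt{P/N}+8\sqrt{\log M}$.*

The following networks match these bounds.

**Theorem 5.** *Let $Z$ be an i.i.d. standard Gaussian dataset, and let $\Pi_k$ project onto the first $k$ coordinates.*

1. *If $k=\min\{\lfloor\kappa\rfloor,d\}\ge1$, there is an analytic two-layer network with $P$ trained output coefficients such that $r_s(X)=\frac12\min_{i\ne l}\|\Pi_k(x_i-x_l)\|$ for all $X$ and $s$. In particular,*
$$\mathbb E\,r_s(Z)\ge\sqrt{(k-1)/2}-\sqrt{2\log N},$$
*and $r_s=h_{\min}/2$ when $\kappa\ge d$.*
2. *If $q=1$ and $N\le P\le d$, the model $f=\langle\theta,\Pi_Px\rangle$ satisfies $\mathbb E\,r_s(Z)\ge\sqrt{P/N}-1$.*

For Gaussian pools with $C\log M\le\kappa\le d$, and under Assumption 2, the best distance over all networks and selection rules is therefore $\sqrt\kappa$, up to a factor $O(\sqrt{\log N})$. For $q=d$, its ratio to $h_{\min}$ is roughly $\sqrt{P/(Nd)-1}$. Subtracting $Nq$ exactly is essential here, since a bound of order $\sqrt{P/N}$ would be no better than $r_s\le h_{\min}/2$.

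**Remark 2 (Proof sketch).** We build a compact family of datasets that must meet $\mathcal B_s$ for topological reasons. We randomize it so that each fixed member is an i.i.d. sample. The comparison inequality shows that all members are simultaneously close to typical samples, which gives Theorem 4. Theorem 2 needs one more step, a deformation that converts displacements of size $\delta$ into inner products of order $\delta^2$.

## 5 Discussion and conclusion

Separation can certify a positive frame bound when there are $d$ spare parameters per sample. With far fewer, in the ranges above, degenerate datasets occur at or near the largest possible separation, and no selection rule keeps far from them. These results concern guarantees that hold for all labels. They do not contradict the speedups that Wang and Gu observe on particular tasks.

Some gaps remain. Theorem 1 has a digit condition, Theorem 2 is shown to be sharp only in the regimes indicated, and Theorem 4 may lose a factor $\sqrt{\log N}$ for vector outputs. The networks in part 1 of Theorem 5 have a frozen first layer. Discontinuous Jacobians, such as those of ReLU networks, are not covered.

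# Appendix

## A Preliminary lemmas

Throughout, $Z$ is an i.i.d. standard Gaussian dataset. We use a standard consequence of Gaussian concentration: if $h_1,\dots,h_m$ are Euclidean 1-Lipschitz functions of a standard Gaussian vector, then
$$\mathbb E\max_a(h_a-\mathbb Eh_a)\le\sqrt{2\log m}.\tag{1}$$

### A.1 The bundle of a nondegenerate family

**Lemma 1.** *Let a subgroup $G\le S_N$ act freely on a compact metric space $T$, and let $\xi=T\times_G\mathbb R^N$ be the associated bundle over $T/G$. If a continuous equivariant map $X:T\to(\mathbb R^d)^N$ avoids $\mathcal B_s$, then there is a bundle $\nu$ of rank $\kappa N$ such that $\xi^{\oplus q}\oplus\nu$ is trivial.*

*Proof.* The map $(t,v)\mapsto J_s(X(t))^\top v$ from $T\times(\mathbb R^q)^N$ to $\mathbb R^P$ is $G$-invariant, and it is linear and injective in $v$. It embeds $\xi^{\oplus q}$ in the trivial bundle of rank $P$. Let $\nu$ be the orthogonal complement. ∎

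### A.2 Gaussian comparison

**Lemma 2.** *Let $T$ be finite and let $\rho:(\mathbb R^d)^N\to\mathbb R$ be 1-Lipschitz. Let $X(t)\in(\mathbb R^d)^N$ and $\ell(t)\in\mathbb R^N$ be centered Gaussian processes with*
$$\mathbb E\,x_i(t)x_l(t')^\top=\Sigma_{il}(t,t')I_d,\qquad \mathbb E\,\ell_i(t)\ell_l(t')=D_{il}(t,t').$$
*Let $\tilde X,\tilde\ell$ be another such pair, with covariances $\tilde\Sigma,\tilde D$. Suppose that $|\Sigma-\tilde\Sigma|\le D-\tilde D$ entrywise, and that $D=\tilde D$ when $t=t'$. Then*
$$\mathbb E\max_t\rho(X(t))\le\mathbb E\max_t\rho(\tilde X(t))+\mathbb E\max_{t,i}\ell_i(t)+\mathbb E\max_{t,i}\tilde\ell_i(t).$$

*Proof.* Take the four processes to be independent. Define the Lipschitz function
$$\hat\rho(X,\ell)=\inf_Y\Big\{\rho(Y)+\max_i\big(\|x_i-y_i\|+\ell_i\big)\Big\}.$$
The Lipschitz property of $\rho$ and the choice $Y=X$ give
$$\rho(X)+\min_i\ell_i\le\hat\rho(X,\ell)\le\rho(X)+\max_i\ell_i.\tag{2}$$
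By the triangle inequality, $\hat\rho$ does not decrease when $(x_i,\ell_i)$ is replaced by $(x_i+v,\ell_i+\|v\|)$. A mollification $F$ of $\hat\rho$ inherits this property, so
$$\|\nabla_{x_i}F\|\le\partial_{\ell_i}F\quad\text{for all }i.\tag{3}$$
The first and second derivatives of $F$ are bounded.

Write $W=(X,\ell)$, $\tilde W=(\tilde X,\tilde\ell)$ and $W_\tau=\sqrt\tau\,W+\sqrt{1-\tau}\,\tilde W$. For $\beta>0$, put $H(W)=\beta^{-1}\log\sum_te^{\beta F(W(t))}$. Gaussian integration by parts gives
$$\frac{d}{d\tau}\mathbb EH(W_\tau)=\frac12\mathbb E\big\langle\operatorname{Cov}W-\operatorname{Cov}\tilde W,\ \nabla^2H(W_\tau)\big\rangle .$$
The blocks with $t=t'$ contribute nothing, since the covariances agree there. For $t\ne t'$, the Hessian block is $-\beta\pi_t\pi_{t'}\nabla F_t\nabla F_{t'}^\top$. Here $\pi_t\ge0$ are the softmax weights, and the subscript $t$ on $F$ denotes evaluation at $W_\tau(t)$. This block contributes $-\beta\pi_t\pi_{t'}$ times
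$$\sum_{i,l}\Big[(\Sigma-\tilde\Sigma)_{il}\langle\nabla_{x_i}F_t,\nabla_{x_l}F_{t'}\rangle+(D-\tilde D)_{il}\,\partial_{\ell_i}F_t\,\partial_{\ell_l}F_{t'}\Big].$$
Every bracket is nonnegative by (3) and the hypothesis. Hence $\mathbb EH(W)\le\mathbb EH(\tilde W)$.

Letting $\beta\to\infty$ and $F\to\hat\rho$ uniformly gives $\mathbb E\max_t\hat\rho(W(t))\le\mathbb E\max_t\hat\rho(\tilde W(t))$. Now apply (2), using that $-\ell$ has the law of $\ell$. ∎

Call $t=(t_1,\dots,t_N)$ a *positive frame* if the $t_i\in\mathbb R^K$ are orthonormal and have nonnegative entries. For a standard Gaussian matrix $\Gamma\in\mathbb R^{d\times K}$, write $\Gamma t=(\Gamma t_1,\dots,\Gamma t_N)$.

**Lemma 3.** *Let $T$ be a compact set of positive frames. Suppose that every vector occurring in $T$ is supported in one of $m$ fixed sets of size at most $k$. Then every 1-Lipschitz $\rho$ satisfies*
$$\mathbb E\max_{t\in T}\rho(\Gamma t)\le\mathbb E\rho(Z)+3\sqrt k+4\sqrt{\log(Nm)}.$$
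*If $k=1$, the term $3\sqrt k$ can be omitted.*

*Proof.* By monotone convergence we may assume that $T$ is finite. Let $\zeta_0,\dots,\zeta_N\in\mathbb R^K$ and $\gamma\in\mathbb R^N$ be independent standard Gaussian vectors. Set
$$X(t)=\Gamma t,\quad\tilde X(t)=Z,\quad \ell_i(t)=\langle\zeta_0,t_i\rangle+\gamma_i,\quad\tilde\ell_i(t)=\sqrt2\langle\zeta_i,t_i\rangle .$$
Then
$$\Sigma_{il}=\langle t_i,t'_l\rangle\in[0,1],\quad\tilde\Sigma_{il}=\delta_{il},\quad D_{il}=\Sigma_{il}+\delta_{il},\quad\tilde D_{il}=2\delta_{il}\Sigma_{il}.$$
Both $(D-\tilde D)_{il}$ and $|\Sigma-\tilde\Sigma|_{il}$ equal $\Sigma_{il}$ for $i\ne l$, and $1-\Sigma_{ii}$ for $i=l$. They vanish when $t=t'$, so Lemma 2 applies.

Bound each inner product $\langle\zeta,t_i\rangle$ by the norm of $\zeta$ on the corresponding support. By (1),
$$\mathbb E\max\ell_i(t)\le\sqrt k+\sqrt{2\log m}+\sqrt{2\log N},\qquad\mathbb E\max\tilde\ell_i(t)\le\sqrt{2k}+2\sqrt{\log(Nm)}.$$
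Their sum is at most the stated error. If $k=1$, the inner products are centered Gaussian coordinates, so the terms in $\sqrt k$ do not arise. ∎

### A.3 A family that must meet the degenerate set

**Lemma 4.** *Under Assumption 2, there is a compact set $T$ of positive frames, invariant under a subgroup $G\le S_N$, with the following properties.*

1. *Every continuous $G$-equivariant map $T\to(\mathbb R^d)^N$ meets $\mathcal B_s$.*
2. *Every 1-Lipschitz $\rho$ satisfies $\mathbb E\max_{t\in T}\rho(\Gamma t)\le\mathbb E\rho(Z)+C\sqrt{(\kappa+1)\log N}$.*

*Proof.* **Choice of a prime.** Put $j=\lfloor4\kappa\rfloor+1$ and $k=2j+2$. By Chebyshev's estimate, the product of the primes up to $N$ is at least $e^{cN}$. Assumption 2 gives $\binom{q+j-1}{j}\le q^j<e^{cN}$, so some prime $p\le N$ does not divide $\binom{q+j-1}{j}$. With $n=\lfloor N/p\rfloor$, we have $n(p-1)\ge N/4$, and hence
$$nj(p-1)>\kappa N.\tag{4}$$

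**One cluster of $p$ points.** Let $E$ be the set of nonnegative $p\times kp$ matrices with total sum one and at most one nonzero entry per column. It is the join of $kp$ sets of $p$ points, so it is $(kp-2)$-connected. The group $\mathbb Z_p$ acts freely by rotating the rows.

Let $L$ be the complex line bundle over $E/\mathbb Z_p$ given by the standard character, and let $u=c_1(L)\in H^2(E/\mathbb Z_p;\mathbb F_p)$. By connectivity, the cohomology of $B\mathbb Z_p$ injects in degrees at most $kp-1$. Since $2(j+1)(p-1)=k(p-1)\le kp-1$, we obtain
$$u^{(j+1)(p-1)}\ne0.\tag{5}$$

Let $T_0\subset E$ be the invariant subpolyhedron on which every row has sum $1/p$ and at most $k$ nonzero entries. For row $a$, define $\psi_a\in\mathbb C$ as follows. Its real part is the row sum, and its imaginary part is the sum of all but the $k$ largest entries. Some row always has at most $k$ nonzero entries, so $T_0=\{\psi_1=\dots=\psi_p\}$.

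Outside $T_0$, the vector $\psi$ modulo constant vectors defines a nowhere vanishing section of $L\oplus L^2\oplus\dots\oplus L^{p-1}$. The top Chern class of this bundle is $(p-1)!\,u^{p-1}$. Thus $u^{p-1}$ vanishes on $(E\setminus T_0)/\mathbb Z_p$.

If $u^{j(p-1)}$ vanished on $T_0/\mathbb Z_p$, it would vanish on an open neighborhood that deformation retracts onto it. This neighborhood and $(E\setminus T_0)/\mathbb Z_p$ cover $E/\mathbb Z_p$. The product $u^{j(p-1)}u^{p-1}$ would then be zero, contradicting (5). Therefore
$$u^{j(p-1)}\ne0\quad\text{on }T_0/\mathbb Z_p.\tag{6}$$

**All clusters.** Normalizing the rows turns an element of $T_0$ into $p$ orthonormal nonnegative vectors. Place $n$ such clusters in disjoint blocks of coordinates, and append $N-np$ fixed basis vectors in new coordinates. This defines $T\cong T_0^n$, with a free action of $G=\mathbb Z_p^n$.

Suppose that an equivariant map avoids $\mathcal B_s$, and take $\xi,\nu$ from Lemma 1. Let $u_b$ be the class $u$ of cluster $b$. That cluster contributes the factor $\prod_{a=0}^{p-1}(1+au_b)=1-u_b^{p-1}$ to the total Chern class of $\xi\otimes\mathbb C$ modulo $p$. Hence
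$$c(\nu\otimes\mathbb C)=\prod_{b=1}^n(1-u_b^{p-1})^{-q}.$$
The Künneth component of degree $2j(p-1)$ in every factor is
$$\binom{q+j-1}{j}^n\prod_bu_b^{j(p-1)},$$
which is nonzero by (6) and the choice of $p$. So $\nu$ has rank at least $nj(p-1)$, contradicting (4). This proves the first property.

For the second, apply Lemma 3 with $k\le8\kappa+4$ and $m\le N\binom{kp}{k}\le N(eN)^k$. ∎

## B Uniformity: proof of Theorems 1 and 2

*Proof of Theorem 1.* Write $N=2n$. Let $T$ be the space of orthonormal tuples $(v_1,\dots,v_n)$ in $\operatorname{span}(e_1,\dots,e_n)^\perp\cong\mathbb R^{d-n}$. The vectors
$$y_{2b-1}=(e_b+v_b)/\sqrt2,\qquad y_{2b}=(e_b-v_b)/\sqrt2$$
are orthonormal. With $\bar y$ their mean, the points $x_i=\sqrt{N/(N-1)}\,(y_i-\bar y)$ form a centered regular simplex of unit vectors. The group $G=\mathbb Z_2^n$ acts freely by changing the signs of the $v_b$, which swaps the corresponding pairs of points.

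Suppose that none of these simplices is degenerate. The quotient $T/G$ is the flag manifold of $n$ orthogonal lines in $\mathbb R^{d-n}$. Let $\omega_b$ be the first Stiefel–Whitney class of the $b$th line. Pair $b$ contributes that line and a trivial line to $\xi$. Lemma 1 and the Cauchy identity for Schur polynomials $\mathsf s_\lambda$ give, modulo 2,
$$w(\nu)=\prod_b(1+\omega_b)^{-q}=\sum_\lambda \mathsf s_\lambda(1^q)\,\mathsf s_\lambda(\omega_1,\dots,\omega_n).$$

The classes $\mathsf s_\lambda(\omega)$ with at most $n$ rows and $d-2n$ columns are the pullbacks of the Schubert basis of $\mathrm{Gr}_n(\mathbb R^{d-n})$. They are linearly independent by the splitting principle, and all other $\mathsf s_\lambda(\omega)$ vanish.

The rectangle $\lambda$ with $n$ rows and $j$ columns is in this range. By the hook-content formula, its coefficient is
$$\mathsf s_\lambda(1^q)=\prod_{a=1}^n\binom{q-a+j}{j}\Big/\binom{n-a+j}{j}.$$
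Since $j$ is a power of two, Lucas's theorem shows that $\binom{m+j}{j}$ is odd exactly when $(m\bmod2j)<j$. By hypothesis this holds for every $m=q-a$ and $m=n-a$. So the coefficient is odd and $w_{nj}(\nu)\ne0$. This forces $\kappa N\ge nj$, contrary to $\kappa<j/2$. ∎

For Theorem 2, write $|A|_{\max}$ for the largest absolute entry of a matrix, and set
$$\mathcal C_\varepsilon=\{X:|XX^\top-I|_{\max}\le\varepsilon\}.$$

**Lemma 5.** *Let $0<\varepsilon\le1/40$, and let $U$ be the set of datasets at distance less than $\sqrt\varepsilon/4$ from $\mathcal C_\varepsilon$. There is a continuous $S_N$-equivariant map $\Psi:U\to\mathcal C_{40\varepsilon}$ whose values consist of unit vectors.*

*Proof.* For $X\in U$, let $\mathcal A(X)$ be the convex set of $N\times N$ matrices $A$, with rows $A_i$, such that
$$\max_i\|A_i\|_1<\tfrac12,\qquad\max_i\|A_i\|^2<\varepsilon,\qquad|XX^\top-I-A-A^\top|_{\max}<4\varepsilon .$$

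We first show that $\mathcal A(X)$ is nonempty. Write $X=Y+\Delta$ with $Y\in\mathcal C_\varepsilon$ and $\|\Delta_i\|^2\le\varepsilon/16$. Let $A$ keep the entries of $\Delta Y^\top$ that exceed $\varepsilon$ in absolute value, and set the others to zero. Fix $i$ and put $\alpha=\|A_i\|^2$. Then $\|A_i\|_1\le\alpha/\varepsilon$, and
$$\alpha^2=\Big\langle\Delta_i,\sum_lA_{il}y_l\Big\rangle^2\le\frac\varepsilon{16}\big(\alpha+\varepsilon\|A_i\|_1^2\big)\le\frac{\varepsilon\alpha+\alpha^2}{16}.$$
Thus $\alpha\le\varepsilon/15$ and $\|A_i\|_1\le1/15$. Expanding $XX^\top$ bounds the remaining error by $\varepsilon+2\varepsilon+\varepsilon/16$. So $A\in\mathcal A(X)$.

An element of $\mathcal A(X)$ remains admissible for datasets near $X$. A partition of unity therefore gives a continuous choice $A(X)\in\mathcal A(X)$. Averaging $Q^\top A(QX)Q$ over permutation matrices $Q$ makes this choice equivariant.

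Put $B=(I+A(X))^{-1}$. By the Neumann series, its rows have $\ell^1$ norm at most 2. Since $|AA^\top|_{\max}\le\varepsilon$, we have
$$XX^\top=(I+A)(I+A)^\top+R,\qquad |R|_{\max}\le5\varepsilon .$$
Hence $(BX)(BX)^\top=I+BRB^\top$, and $BX\in\mathcal C_{20\varepsilon}$. The rows of $BX$ have squared norm at least $1/2$. Normalizing them defines $\Psi(X)\in\mathcal C_{40\varepsilon}$. ∎

*Proof of Theorem 2.* For a large constant $C_1$, set
$$\varepsilon=C_1\Big((\kappa+1)\log N/d+\sqrt{\log N/d}\Big).$$
We find a degenerate dataset of unit vectors in $\mathcal C_{40\varepsilon}$. If $\varepsilon>1/40$, any unit vectors with a repeated point will do.

Otherwise, Bernstein's inequality and a union bound give
$$\mathbb P(Z/\sqrt d\notin\mathcal C_\varepsilon)\le2N^2e^{-c\varepsilon^2d}\le\tfrac12 .$$
Let $\rho$ be the distance to $\sqrt d\,\mathcal C_\varepsilon$. It has median zero and is also 1-Lipschitz in the Euclidean norm, so Gaussian isoperimetry gives $\mathbb E\rho(Z)\le1$. For the family $T$ of Lemma 4,
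$$\mathbb E\max_{t\in T}\rho(\Gamma t)\le1+C\sqrt{(\kappa+1)\log N}<\sqrt{\varepsilon d}/4 .$$
Thus some $\Gamma$ satisfies $\Gamma t/\sqrt d\in U$ for all $t\in T$. The map $t\mapsto\Psi(\Gamma t/\sqrt d)$ is continuous and equivariant, so it meets $\mathcal B_s$ by Lemma 4. ∎

## C Selection: proof of Theorem 3

Let $\Gamma$ have columns $z_1,\dots,z_M$. Let $T$ consist of all ordered $N$-tuples of distinct standard basis vectors of $\mathbb R^M$. Applying $\Phi$ pointwise, every possible selected dataset has the form $\Phi(\Gamma t)$ with $t\in T$.

For any 1-Lipschitz $\rho$, apply Lemma 3 to $\rho\circ\Phi$ with $k=1$ and $m=M$. This gives
$$\mathbb E\rho(X)\le\mathbb E\max_t\rho(\Phi(\Gamma t))\le\mathbb E\rho(\Phi(Z))+4\sqrt{\log(NM)}.$$
The last term is at most $6\sqrt{\log M}$. Both $X$ and $\Phi(Z)$ have finite first moments, so Kantorovich–Rubinstein duality for $\|\cdot\|_\infty$ provides the coupling. ∎

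## D Stability: proof of Theorems 4 and 5

*Proof of Theorem 4.* By Theorem 3, $\mathbb Er_s(X)\le\mathbb Er_s(\Phi(Z))+6\sqrt{\log M}$. It remains to bound the first term.

Take $T$ from Lemma 4 and put $\rho=-r_s\circ\Phi$. For every $\Gamma$, the equivariant map $t\mapsto\Phi(\Gamma t)$ meets $\mathcal B_s$, so $\max_t\rho(\Gamma t)=0$. The second property in Lemma 4 now reads
$$\mathbb Er_s(\Phi(Z))\le C\sqrt{(\kappa+1)\log N}.$$

Next let $q=1$ and $N=2n$. Put $j=\lfloor2\kappa\rfloor+1$, so that $nj>\kappa N$ and $(j+1)/2\le P/N$. For $V,W\in(\mathbb R^d)^n$, let $X(V,W)$ consist of the pairs $\Phi\big((V_b\pm W_b)/\sqrt2\big)$. If $V,W$ are independent and standard Gaussian, it has the law of $\Phi(Z)$.

Fix $V$. Let $\Gamma_b\in\mathbb R^{d\times(j+1)}$ be independent standard Gaussian matrices, and put $W(t)=(\Gamma_bt_b)_b$ for $t\in(S^j)^n$. The family $X(V,W(t))$ is $\mathbb Z_2^n$-equivariant. If it avoided $\mathcal B_s$, Lemma 1 would give a bundle $\nu$ of rank $\kappa N$ over $(\mathbb{RP}^j)^n$ with $w(\nu)=\prod_b(1+\omega_b)^{-1}$, where $\omega_b$ generates the cohomology of the $b$th factor. Then $w_{nj}(\nu)=\prod_b\omega_b^j\ne0$, which is impossible.

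Consequently, the 1-Lipschitz function $\rho(W)=-\sqrt2\,r_s(X(V,W))$ satisfies $\max_t\rho(W(t))=0$. Apply Lemma 2 with $n$ points, comparing $W(t)$ with a standard Gaussian $W$ that does not depend on $t$. Take $\ell_b=\gamma_b$ and $\tilde\ell_b=\langle\zeta_b,t_b\rangle$, for independent standard Gaussian $\gamma_b\in\mathbb R$ and $\zeta_b\in\mathbb R^{j+1}$. Both $D-\tilde D$ and $|\Sigma-\tilde\Sigma|$ equal $\delta_{bl}(1-\langle t_b,t_b'\rangle)$.

Passing to the limit over finite subsets and using (1), we obtain
$$\sqrt2\,\mathbb E_W\,r_s(X(V,W))\le\sqrt{j+1}+2\sqrt{2\log n}.$$
Averaging over $V$ gives $\mathbb Er_s(\Phi(Z))\le\sqrt{P/N}+2\sqrt{\log N}$. ∎

*Proof of Theorem 5.* (1) Let $\sigma$ be analytic and not a polynomial, for example GELU. Consider
$$f(\theta;x)=\sum_{a=1}^P\theta_a\,v_a\,\sigma(\langle w_a,\Pi_kx\rangle+\beta_a),$$
with frozen neurons $\chi_a=(v_a,w_a,\beta_a)\in\mathbb R^{q+k+1}$. The Jacobian does not depend on $\theta$.

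Let $\mathcal M$ be the manifold of pairs $(Y,z)$, where $Y$ is a tuple of $N$ distinct points in $\mathbb R^k$ and $z\in(\mathbb R^q)^N$ is a unit vector. Its dimension is $N(k+q)-1<P$. Define
$$H(Y,z;\chi)=\sum_i\langle z_i,v\rangle\,\sigma(\langle w,y_i\rangle+\beta).$$
A dataset with distinct projections $Y$ is degenerate exactly when some $z$ satisfies $H(Y,z;\chi_a)=0$ for all $a$.

For fixed $(Y,z)$, the function $H$ is not identically zero in $\chi$. Otherwise, differentiating in $w$ at $w=0$ would give $\sigma^{(|\alpha|)}(\beta)\sum_iy_i^\alpha z_i=0$ for all $\beta$ and all multi-indices $\alpha$. No derivative of $\sigma$ vanishes identically, so polynomial interpolation would force $z=0$.

By analyticity, every zero of $H$ therefore has a multi-index $\alpha$ with $\partial_\chi^\alpha H=0$ and $\nabla_\chi\partial_\chi^\alpha H\ne0$. It follows that the set
$$\{(Y,z,\chi_1,\dots,\chi_P):H(Y,z;\chi_a)=0\text{ for all }a\}$$
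lies in countably many submanifolds of codimension $P$, one for each choice of $(\alpha_1,\dots,\alpha_P)$. Since $\dim\mathcal M<P$, their projections to the space of neurons have measure zero.

For neurons outside these projections, $X$ is degenerate exactly when two of the points $\Pi_kx_i$ coincide. This proves the formula for $r_s$. For Gaussian data, each $\frac12\|\Pi_k(x_i-x_l)\|$ has the law of $\|\zeta\|/\sqrt2$ with $\zeta\sim N(0,I_k)$. The lower bound follows from $\mathbb E\|\zeta\|\ge\sqrt{k-1}$ and (1), applied to at most $N^2$ pairs.

(2) The Jacobian is the $N\times P$ matrix with rows $\Pi_Px_i$. Moving each point by at most $r$ changes it by at most $r\sqrt N$ in operator norm. Hence $r_s(Z)\ge\sigma_{\min}(J_s(Z))/\sqrt N$. Gordon's bound $\mathbb E\sigma_{\min}\ge\sqrt P-\sqrt N$ for an $N\times P$ standard Gaussian matrix completes the proof. ∎
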